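# A tight approximation threshold for robust FSO network dimensioning with continuous link capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Free Space Optics (FSO) links lose part of their capacity in bad weather. Nace et al. proposed to dimension FSO networks so that, with global rerouting, all traffic is carried whenever at most $K$ links are degraded. They showed, assuming the unique games conjecture, that testing a given capacity vector is co$\mathcal{NP}$-complete, and left open the complexity of optimizing continuous capacities. In the paper we determine the approximation threshold of this optimization problem, with $K$ part of the input. If a degraded link loses a fixed fraction $\beta\in(0,1)$ of its capacity, then scaling up an optimal unprotected network gives the ratio $1/(1-\beta)$. We prove, without any conjecture, that achieving any smaller constant ratio is $\mathcal{NP}$-hard, and that the same threshold applies to the feasibility test. This holds for undirected, directed and full-duplex links, with unit link costs, and with a number of demands that depends only on $\beta$ and the ratio. For a single demand the threshold can be beaten: every ratio above $\frac12\big(1+(1-\beta)^{-1/2}\big)$ is achievable in polynomial time.

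*Keywords:* survivable networks, free space optics, partial link failures, robust optimization, multicommodity flows, hardness of approximation.

## 1. Introduction

This paper concerns the cost of protecting a communication network against simultaneous partial failures of its links. Such failures are typical of Free Space Optics (FSO), where fog or rain forces a link to use a slower modulation scheme. The fraction of capacity lost is called the failure ratio, and its usual values are $0.25$, $0.5$ and $1$.

Nace et al. [1] describe the weather by a $K$-set, that is, by all states with at most $K$ degraded links. This is a budgeted uncertainty set in the sense of [2]. Their problem P($K$) asks for the cheapest link capacities that carry all demands in each such state, with the routing chosen anew in every state. When capacities are continuous and the failure ratio is $\beta<1$, there is an obvious solution: dimension the network for good weather and divide all capacities by $1-\beta$. It ignores $K$, reroutes nothing, and costs at most $1/(1-\beta)$ times the optimum. We ask whether an efficient algorithm can guarantee more.

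The starting point for this work is Section 5 of [1]. It is shown there, under the unique games conjecture, that the feasibility test for P($K$) is co$\mathcal{NP}$-complete in undirected networks with link-dependent failure ratios $0$ and $1$. The authors point out that this does not prove hardness of the linear relaxation of P($K$). They consider hardness of the optimization problem likely, also for full-duplex links.

Removing the conjecture is not the main difficulty. The theorem of Chekuri et al. [3] used in [1] is stated unconditionally by its authors. Moreover, with total failures and one demand, the test becomes network flow interdiction. That problem is $\mathcal{NP}$-hard [4, 5], and approximating it is at least as hard, up to polynomial losses in the ratio, as approximating the densest $k$-subgraph [6, 7].

For uncertain demands, Al-Najjar et al. [8] excluded every constant approximation ratio unless $\mathcal P=\mathcal{NP}$. They also showed how to transfer hardness from congestion minimization to cost minimization. Their reduction, however, encodes a Boolean formula in the uncertainty polytope, which a $K$-set does not allow. Relaxations of the feasibility test are studied in [9], and hardness of robust flows without rerouting in [10]. To the best of our knowledge, no inapproximability bound was known for $K$-sets with a fixed failure ratio $\beta<1$.

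The contribution of this work is the exact threshold for that case. For every fixed $\beta\in(0,1)$, with $K$ part of the input, it is $\mathcal{NP}$-hard to approximate the linear relaxation of P($K$) within any constant below $1/(1-\beta)$. The thresholds for the failure ratios $0.25$ and $0.5$ are therefore $4/3$ and $2$. The same bound holds for the feasibility test. The hard instances have unit link costs and a bounded number of demands, the bound depending on $\beta$ and on the ratio to be excluded.

Our reduction starts from a theorem of Guruswami and Lee on hypergraph coloring [11], and it uses several known techniques. Making all unintended paths long by means of high girth follows Andrews [12] and Andrews and Zhang [13]. Short cycles are removed by the deletion method of Erdős [14], and degrees are reduced with expanders in the spirit of [15].

The remaining sections are as follows. Section 2 specifies the problem. Section 3 states the main theorem and proves it for undirected links. Section 4 completes the proof for the other two link models and gives a better algorithm for a single demand. Section 5 contains concluding remarks.

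## 2. Problem specification

### 2.1. Notation

A network consists of a graph $\mathcal G=(\mathcal V,\mathcal E)$, link costs $\xi(e)\ge0$, and a set of demands $\mathcal D$. Demand $d$ requires a flow of volume $h(d)$ from node $o(d)$ to node $t(d)$, which may be split over any paths. We consider the three link models of [1]:

- an *undirected* link shares its capacity between the two directions;
- a *directed* link carries flow in one direction only;
- a *bi-directed* (full-duplex) link offers its whole capacity in each direction.

The cost of a capacity vector $y\ge0$ is $\xi(y):=\sum_{e\in\mathcal E}\xi(e)y_e$. A *state* is a set $\mathcal F\subseteq\mathcal E$ of degraded links. For a failure ratio $\beta\in(0,1]$, the capacity available on link $e$ in this state is $(1-\beta)y_e$ if $e\in\mathcal F$, and $y_e$ otherwise. We call $y$ *$(K,\beta)$-feasible* if, in every state with $|\mathcal F|\le K$, all demands can be routed simultaneously within the available capacities. We write $[n]:=\{1,\dots,n\}$.

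### 2.2. Problem formulation

We study the linear relaxation of P($K$) with a failure ratio common to all links.

**Problem P($K,\beta$):**
$$C(K,\beta)=\min\{\xi(y):\ y\text{ is }(K,\beta)\text{-feasible}\}.\tag{1}$$

Its *modular* version requires $y$ to be integer. The *nominal cost* $C_0$ is the optimum of (1) for $K=0$, and it is found by a compact linear program. For $\beta<1$, dividing an optimal nominal solution by $1-\beta$ gives a $(K,\beta)$-feasible vector. Hence
$$C_0\le C(K,\beta)\le \frac{C_0}{1-\beta}.\tag{2}$$

To approximate the problem within $\rho$ means to compute a number between $C(K,\beta)$ and $\rho\,C(K,\beta)$. A problem of distinguishing two cases is called $\mathcal{NP}$-hard if a deterministic polynomial transformation maps satisfiable formulas to the first case and unsatisfiable formulas to the second.

## 3. Computational complexity of P($K,\beta$)

### 3.1. Main result

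For a fixed rational $\varepsilon\in(0,1/3]$, consider the following decision problem.

**GAP($\varepsilon$):** We are given a simple graph with unit link costs, demands of equal integer volume, an integer $K\ge1$, and an integer capacity vector $c$ with $\xi(c)\le(1+\varepsilon)C_0$. All numbers are written in unary. Distinguish between the following cases.

- *Fragile:* for every $\beta\in(0,1]$,
$$C(K,\beta)\ge\frac{(1-\varepsilon)\,C_0}{\max\{1-\beta,\ \varepsilon\}}.$$
- *Robust:* the vector $c$ is $(\lfloor K/\varepsilon\rfloor,1)$-feasible.

In a robust instance, a nearly nominal budget protects against the total failure of many more than $K$ links. In a fragile instance, protection against $K$ partial failures already costs almost as much as scaling up the whole network.

**Theorem 1:** For every rational $\varepsilon\in(0,1/3]$ there is a constant $D(\varepsilon)$ such that GAP($\varepsilon$) is $\mathcal{NP}$-hard for networks with at most $D(\varepsilon)$ demands, in each of the three link models.

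The proof for undirected links occupies Sections 3.2–3.6, and the other models are treated in Section 4.

The idea is to turn the vertices of a hypergraph into links and its hyperedges into routing paths. If the hypergraph has a nearly balanced coloring, then every path crosses every color class nearly the average number of times, so traffic cannot avoid a degraded class. If instead every large vertex set contains a hyperedge, then the surviving links can be packed almost perfectly with paths. The main task is to prevent global rerouting from profiting from paths that do not correspond to hyperedges.

The constants of the proof are listed in Table 1 in the order in which they are chosen. They all depend only on $\varepsilon$. Note that $b\ge60$.

| constant | value | role |
|---|---|---|
| $b$ | $\lceil 20/\varepsilon\rceil$ | cost multiplier of protected edges |
| $\alpha$ | $b^{-2}$ | accuracy |
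| $k,\ Q,\ L$ | $\alpha^{-3},\ \alpha^{-1},\ Qk$ | number of colors, average color multiplicity, hyperedge size |
| $R,\ \Lambda$ | $\alpha^{-1},\ RL$ | numbers of blocks and of sites on a route |
| $q$ | from Proposition 1 | number of types |
| $\Delta$ | $(\Lambda^2+2)\alpha^{-\Lambda-2}$ | routes per demand and type |
| $T,\ J$ | $4q\Delta b^2,\ LT$ | cost of an exposed edge, length of a block |
| $g$ | $RJ=\Lambda T$ | girth parameter |
| $N$ | from Proposition 2 | bound on the number of demands |

Table 1: Constants of the transformation.

### 3.2. A hard coloring problem

We rely on two published results. The first is Theorem 1.1 of Guruswami and Lee [11].

**Fact A:** For all integers $Q,k\ge2$ and every $\delta>0$ there is $\zeta>0$ such that, given a $Qk$-uniform hypergraph, it is $\mathcal{NP}$-hard to distinguish between the following cases.

1. The vertices can be colored with $k$ colors so that every color occurs at least $Q-1$ times in every hyperedge.
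2. Every set comprising at least a fraction $\delta$ of the vertices contains at least a fraction $\zeta$ of the hyperedges.

We count hyperedges with multiplicity. Weights on hyperedges make no difference. Given $m$ hyperedges of total weight $1$, one can repeat a hyperedge of weight $w$ exactly $\lceil wm\rceil$ times and halve $\zeta$.

The second result is a standard consequence of explicit expander constructions [16].

**Fact B:** For every $\tau>0$ there is an integer $p$ with the following property. For each $s\ge1$ one can construct, in time polynomial in $s$, a graph $\Gamma_s$ on $[s]$ (loops allowed) in which every vertex has at most $p$ neighbors and any two sets of at least $\tau s$ vertices are joined by an edge.

To obtain $\Gamma_s$, take a suitable constant power of the Margulis expander on $\lceil\sqrt s\rceil^2\le4s$ vertices, apply the expander mixing lemma, and keep $s$ of the vertices. Note that if a set has at least $\tau s$ vertices, then fewer than $\tau s$ vertices have no neighbor in it.

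We need the following bounded-degree variant of the problem in Fact A.

**TUPLES:** We are given an integer $n$, written in unary and divisible by $1/\alpha$, and a nonempty set $\mathcal T$ of tuples $(u,v_1,\dots,v_L)\in[n]^{L+1}$. Each tuple has a *type* in $[q]$, and two tuples of the same type differ in every coordinate. Distinguish between the following cases.

- *Balanced:* there is a coloring $\chi:[n]\to[k]$ such that, for every tuple, each color occurs at least $Q-1$ times among $\chi(v_1),\dots,\chi(v_L)$.
- *Dense:* for all $A,B\subseteq[n]$ with $|A|\ge\alpha^2n$ and $|B|\ge\alpha n$, the set $A\times B^L$ contains a tuple of $\mathcal T$.

**Proposition 1:** TUPLES is $\mathcal{NP}$-hard for some constant $q$.

*Proof.* Apply Fact A with $\delta:=\alpha/8$, and Fact B with $\tau:=\min\{\alpha^2,\ \zeta\delta/(2L)\}$. Let the hypergraph have $\nu$ vertices and $m$ hyperedges, each written as a sequence of length $L$. By repeating all hyperedges equally often we may assume $m\ge\nu$. Put
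$$s:=(L/\delta)\lceil m/\nu\rceil,\qquad n:=\nu s\le 2Lm/\delta .$$
Then $n$ is divisible by $1/\alpha$. Identify $[n]$ with the set of pairs $(x,i)$, where $x$ is a vertex and $i\in[s]$.

Call a vertex *frequent* if it has more than $s$ occurrences in the hyperedges. There are at most $Lm/s\le\delta\nu$ frequent vertices. For every other vertex, label its occurrences with distinct indices from $[s]$.

Consider a hyperedge $(x_1,\dots,x_L)$ without frequent vertices, and let $a_1,\dots,a_L$ be the indices of its occurrences. Put into $\mathcal T$ all tuples $(u,(x_1,i_1),\dots,(x_L,i_L))$ such that $i_j$ is adjacent to $a_j$ in $\Gamma_s$ for every $j$, and $u$ is adjacent to $(x_1,i_1)$ in $\Gamma_n$. Do this for every such hyperedge.

A hyperedge produces at most $p^{L+1}$ tuples, and a given value of $v_j$ can come from at most $p$ hyperedges. So at most $p^{L+2}$ tuples have a given value of $v_j$, and at most $p^{L+3}$ have a given value of $u$. Types can therefore be assigned greedily with $q:=(L+1)p^{L+3}$.

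In case 1 of Fact A, give $(x,i)$ the color of $x$. This coloring is balanced.

In case 2, take $A$ and $B$ with $|A|\ge\alpha^2n$ and $|B|\ge\alpha n$. Let $B'$ consist of the elements of $B$ that have a neighbor in $A$. Then $|B'|\ge(\alpha-\tau)n\ge\alpha n/2$. Call $x$ *rich* if $(x,i)\in B'$ for at least $\alpha s/4$ indices $i$. At least $\alpha\nu/4=2\delta\nu$ vertices are rich. Hence at least $\delta\nu$ vertices are rich and not frequent, and the set of these vertices contains at least $\zeta m$ hyperedges.

Call an occurrence of such a vertex $x$ *bad* if its index has no neighbor $i$ with $(x,i)\in B'$. Since $\tau\le\alpha/4$, there are fewer than $\tau s\nu\le\zeta m$ bad occurrences in total. So one of the above hyperedges has none, and it produces a tuple in $A\times B^L$. Thus the instance is dense.

Finally, $\mathcal T$ can be empty only in case 1. If that happens, we output the balanced instance with $n=L$ and the single tuple $(1,1,2,\dots,L)$. □

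### 3.3. Assigning sites to demands

The network will be laid out according to a pattern of constant size, independent of the instance of TUPLES.

A *pattern* consists of a set $\mathcal Z$ of $\Lambda N$ *main sites*, a disjoint set $\mathcal W$ of $N$ *reserve sites*, and a set $\mathcal D$ of demands with $(1-2\alpha)N\le|\mathcal D|\le N$. Every demand lists $\Delta$ reserve sites. For each type in $[q]$ it also lists $\Delta$ *routes* of that type, a route being a sequence of $\Lambda$ main sites.

The *incidence graph* joins each demand to all the sites it lists, whether as reserve sites or on routes. For $\mathcal S\subseteq\mathcal D$, let $\mathcal W(\mathcal S)$ be the set of reserve sites listed by the demands in $\mathcal S$.

**Proposition 2:** For some $N$ there is a pattern with the following properties.

- **(P1)** No demand lists a site twice, and every cycle of the incidence graph contains more than $g$ demands.
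- **(P2)** Let $\mathcal S\subseteq\mathcal D$ have at least $\alpha^2N$ elements, and let each of $Z_1,\dots,Z_\Lambda\subseteq\mathcal Z$ have at least $\alpha|\mathcal Z|$ elements. Then, for every type, some demand in $\mathcal S$ has a route of that type in $Z_1\times\dots\times Z_\Lambda$.
- **(P3)** Every $\mathcal S\subseteq\mathcal D$ with $|\mathcal S|\le\alpha N$ satisfies $|\mathcal S|\le4\alpha|\mathcal W(\mathcal S)|$.

*Proof.* Start with $N$ demands. Each has $\kappa:=\Delta(q\Lambda+1)$ entries in its lists. Choose all entries independently and uniformly from $\mathcal Z$ or $\mathcal W$, as appropriate.

For a fixed type and fixed sets, (P2) fails with probability at most $(1-\alpha^\Lambda)^{\Delta\alpha^2N}\le\exp(-(\Lambda^2+2)N)$. There are at most $q\,2^{(\Lambda^2+1)N}$ choices of the type and the sets. So (P2) fails with probability at most $q\exp(-N)$.

Next consider the property
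$$|\mathcal W(\mathcal S)|\ge N/2\quad\text{whenever}\quad|\mathcal S|\ge\alpha N.\tag{3}$$
By a union bound over $\mathcal S$ and over the sets of fewer than $N/2$ reserve sites, it fails with probability at most $4^N2^{-\Delta\alpha N}\le2^{-N}$.

A *defect* consists of $j$ distinct demands in cyclic order, $1\le j\le g$, each with an ordered pair of distinct entries, such that the second entry of each demand holds the same site as the first entry of the next. Every violation of (P1) yields a defect. The $j$ equalities involve disjoint pairs of entries, and each has probability at most $1/N$. So the expected number of defects is at most
$$\sum_{j=1}^g N^j\kappa^{2j}N^{-j}\le g\kappa^{2g},$$
which does not depend on $N$. By Markov's inequality, for large $N$ some outcome satisfies (P2) and (3) and has at most $\alpha N$ defects. Fix such an outcome.

Put $\varphi(\mathcal S):=|\mathcal S|-4\alpha|\mathcal W(\mathcal S)|$. Among the sets of at most $2\alpha N$ demands, let $\mathcal S^*$ be a smallest maximizer of $\varphi$. If $|\mathcal S^*|\ge\alpha N$, then (3) gives $\varphi(\mathcal S^*)\le0=\varphi(\emptyset)$, a contradiction. Thus $|\mathcal S^*|<\alpha N$. For any $\mathcal S$ disjoint from $\mathcal S^*$ with $|\mathcal S|\le\alpha N$ we get
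$$\varphi(\mathcal S^*)\ge\varphi(\mathcal S^*\cup\mathcal S)\ge\varphi(\mathcal S^*)+\varphi(\mathcal S),$$
so $\varphi(\mathcal S)\le0$.

Delete $\mathcal S^*$ and one demand from each defect. At most $2\alpha N$ demands are deleted. Properties (P1) and (P3) now hold, and (P2) is preserved. □

One such pattern is fixed once and for all, so the transformation below is deterministic.

### 3.4. Network construction

Given an instance of TUPLES, we first build an auxiliary graph $\mathcal H$. Its edges are undirected, but we name a tail and a head of each of them.

1. Every main site $z$ has $n$ disjoint *exposed edges* $e(v,z)$, $v\in[n]$. Every reserve site has one *reserve edge*. The ends of these edges are all distinct, and are called the nodes of the respective site.
2. Every demand $d$ has its own nodes $o(d)$, $t(d)$, and $o(d,u)$, $t(d,u)$ for $u\in[n]$. For each $u$, *port edges* lead from $o(d)$ to $o(d,u)$ and from $t(d,u)$ to $t(d)$.
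3. For every reserve site listed by $d$, *connectors* lead from $o(d)$ to the tail of its reserve edge, and from the head of that edge to $t(d)$.
4. For every route $(z_1,\dots,z_\Lambda)$ of $d$ and every tuple $(u,v_1,\dots,v_L)$ of the same type, extend the tuple periodically by $v_{j+L}:=v_j$. Add $\Lambda+1$ *connectors* that join
$$o(d,u),\ e(v_1,z_1),\ e(v_2,z_2),\ \dots,\ e(v_\Lambda,z_\Lambda),\ t(d,u)$$
into a path traversing each exposed edge from tail to head. This path is called a *lane* of $d$ with *port* $u$.

Port edges and connectors are *private* edges of the demand for which they were added.

By (P1), a main site listed by $d$ determines a route of $d$ and a position on it. A tuple of a given type is determined by any one of its coordinates. This gives the following property.

- **(P4)** Two lanes of the same demand have no common node, except for their ends when they have the same port. The lanes of a demand with a given port together contain at most one exposed edge of each site.

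All edges that are not exposed are called *protected*. Each protected edge has a *base length*: $1$ for a connector, $J$ for a port edge, and $RJ$ for a reserve edge. Its cost is $b$ times its base length. The cost of an exposed edge is $T$. Put
$$h:=(1-3\alpha)n,\qquad K:=\alpha^2nN\Lambda,\qquad K':=K/\alpha .$$
These numbers are integers, and $K'\ge K/\varepsilon$. Every demand has volume $h$. The *reference capacity* $\bar c(e)$ equals $4\alpha h$ on reserve edges, $h$ on the connectors of item 3, and $1$ on all other edges.

The network $\mathcal G$ and the vector $c$ are obtained from $\mathcal H$ as follows.

- An exposed edge is replaced by a path of $T$ links, each with capacity $1$.
- A protected edge $e$ is replaced by $2K'$ internally disjoint paths. The number of links on each path equals the cost of $e$, and each link has capacity $\bar c(e)/K'$.

All links cost $1$. Every replacing path has at least two links, so $\mathcal G$ is simple. There are at most $n$ tuples of each type, so $\mathcal G$ has $O(n^2)$ links.

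### 3.5. Path lengths

The next proposition is the key step. It extends the evident lower bound on the length of a lane to all paths, including those that use lanes of other demands or traverse edges backwards.

**Proposition 3:** Let $\omega:[n]\to\mathbb R_{\ge0}$ satisfy $\sum_{j=1}^L\omega(v_j)\ge J$ for every tuple in $\mathcal T$. Give each exposed edge $e(v,z)$ the length $\omega(v)$, and each protected edge its base length. Then, for every demand $d$, every path between $o(d)$ and $t(d)$ in $\mathcal H$ has length at least $RJ$.

*Proof.* Between every two nodes of the same main site, add a new edge of length $J$, called a *jump*. It suffices to prove the statement in this larger graph.

Suppose it is false. Among all demands $d$ and all elementary paths between $o(d)$ and $t(d)$ of length less than $RJ$, choose a path $\Pi$ with the fewest private edges. It contains no reserve edge. Let $\mathcal S$ be the set of demands that have a private edge on $\Pi$. Then $d\in\mathcal S$. Since private edges have length at least $1$, we also have $|\mathcal S|<RJ=g$.

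*Step 1: $\mathcal S=\{d\}$.* Assume otherwise. By (P1), the demands in $\mathcal S$ and the sites they list induce a forest in the incidence graph. Root the component of $d$ at $d$, and every other component at any of its demands. Let $d'$ be a deepest demand in $\mathcal S\setminus\{d\}$. The only site that $d'$ can share with another member of $\mathcal S$ is its parent $z$, if it has one.

Let $U$ consist of the own nodes of $d'$ and the nodes of all its sites other than $z$. Both ends of $\Pi$ lie outside $U$. The path does visit $U$, because every private edge of $d'$ has an end in $U$. Exposed edges and jumps stay within one site, and private edges of the other members of $\mathcal S$ do not touch $U$. So every edge of $\Pi$ with exactly one end in $U$ is a connector of $d'$ whose other end is a node of $z$.

It follows that $z$ exists, and that $\Pi$ has a subpath $\Pi'$ which joins two distinct nodes of $z$ and has a nonempty interior contained in $U$. All private edges of $\Pi'$ belong to $d'$.

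Suppose that $z$ is a reserve site. Its two connectors belonging to $d'$ lead to $o(d')$ and $t(d')$. The interior of $\Pi'$ is then a path between these two nodes, of length less than $RJ$ and with fewer private edges than $\Pi$. This contradicts the choice of $\Pi$.

Suppose now that $z$ is a main site. We claim that $\Pi'$ has length at least $J$. This is clear if it contains a jump or a port edge. Otherwise, $\Pi'$ starts on a lane of $d'$ with some port $u$, and by (P4) it stays in the union of the lanes of $d'$ with that port. This union consists of internally disjoint paths between $o(d',u)$ and $t(d',u)$, and it meets $z$ only in the two ends of one exposed edge. The path $\Pi'$ joins these ends without using that edge, so it traverses another lane entirely. Its length is then at least $RJ\ge J$, and the claim holds.

Replacing $\Pi'$ by a jump therefore does not lengthen $\Pi$, and it reduces the number of private edges. This is again a contradiction.

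*Step 2: $\Pi$ has length at least $RJ$.* By Step 1, all private edges of $\Pi$ belong to $d$. A node of a reserve site meets at most one such edge, so $\Pi$ avoids reserve sites. Hence it has a subpath from some $o(d,u)$ to some $t(d,u')$ whose interior lies in main sites. A connector of $d$ between two main sites joins consecutive sites of one route, and the routes of $d$ are disjoint. So this interior lies in the sites of a single route $(z_1,\dots,z_\Lambda)$.

Assign level $2j-1$ to the tails and level $2j$ to the heads of the exposed edges of $z_j$. The interior of the subpath runs from level $1$ to level $2\Lambda$, and each of its edges changes the level by at most one. Divide the levels into $R$ consecutive blocks of $2L$ levels. For every block, some segment of the subpath runs from the lowest to the highest level of the block without leaving it. These $R$ segments are disjoint.

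A segment containing a jump has length at least $J$. A segment without a jump follows a single lane, by (P4). It contains the $L$ exposed edges of that lane in the block, and their lengths sum to $\sum_{j=1}^L\omega(v_j)\ge J$, where $(u'',v_1,\dots,v_L)$ is the tuple of the lane. Thus $\Pi$ has length at least $RJ$, a contradiction. □

### 3.6. Correctness of the transformation

Let $\Phi:=|\mathcal D|\,hRJ=|\mathcal D|\,h\Lambda T$. We first estimate the costs.

**Proposition 4:** $\Phi\le C_0\le(1+3/b)\Phi$ and $\xi(c)\le(1+\varepsilon)C_0$.

*Proof.* An optimal nominal solution sends every demand along a cheapest path. For $\omega\equiv T$, the lengths in Proposition 3 do not exceed the edge costs, so $C_0\ge\Phi$. Since $\mathcal T\ne\emptyset$, every demand has a lane. Together with its two port edges, a lane costs
$$\Lambda T+2bJ+b(\Lambda+1)\le(1+3/b)\Lambda T .$$
This gives the upper bound on $C_0$.

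Put $\Psi:=nN\Lambda T$, so that $\Phi\ge(1-5\alpha)\Psi$. In $\mathcal H$, the reference capacities cost:

- exactly $\Psi$ on exposed edges;
- at most $2Nn\cdot bJ=2\Psi/b$ on port edges;
- $N\cdot4\alpha h\cdot b\Lambda T\le4\Psi/b$ on reserve edges;
- at most $bN\big(q\Delta n(\Lambda+1)+2\Delta h\big)\le4bq\Delta nN\Lambda=\Psi/b$ on connectors.

Passing to $\mathcal G$ doubles the last three amounts. Therefore
$$\xi(c)\le(1+14/b)\Psi\le\frac{1+14/b}{1-5\alpha}\,C_0\le(1+20/b)\,C_0\le(1+\varepsilon)C_0.\qquad\square$$

**Proposition 5:** If the instance of TUPLES is balanced, then the network is fragile.

*Proof.* Let $\chi$ be a balanced coloring, let $\beta\in(0,1]$, and let $y$ be $(K,\beta)$-feasible in $\mathcal G$. For an edge $e$ of $\mathcal H$, let $\bar y_e$ be the sum, over the paths replacing $e$, of the smallest value of $y$ on the path. Let $X$ and $Y$ be the costs of $\bar y$ on exposed and on protected edges, respectively. Then $X+Y\le\xi(y)$.

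Call a color *light* if at most $\alpha^2n$ elements of $[n]$ have it. Fewer than $\alpha^{-2}=\alpha k$ colors are not light. For a light color $i$, the set $\mathcal E_i:=\{e(v,z):\chi(v)=i,\ z\in\mathcal Z\}$ has at most $K$ edges. Degrade a link of smallest capacity on the path replacing each of them.

Take a feasible routing in this state that uses only elementary paths. It induces a routing in $\mathcal H$ with load at most $(1-\beta)\bar y_e$ on $e\in\mathcal E_i$, and at most $\bar y_e$ on every other edge.

Put $\omega(v):=kT/(1-\alpha)$ if $\chi(v)=i$, and $\omega(v):=0$ otherwise. Since $Q-1=(1-\alpha)Q$, every tuple satisfies $\sum_j\omega(v_j)\ge QkT=J$. By Proposition 3, the sum over all edges of length times load is at least $\Phi$. Hence
$$\Phi\le\frac{(1-\beta)k}{1-\alpha}\sum_{e\in\mathcal E_i}T\bar y_e+\frac Yb .\tag{4}$$

The sets $\mathcal E_i$ are disjoint, and there are at least $(1-\alpha)k$ light colors. Averaging (4) over them gives
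$$\Phi\le\frac{1-\beta}{(1-\alpha)^2}\,X+\frac Yb\le\frac{\max\{1-\beta,\varepsilon\}}{(1-\alpha)^2}\,\xi(y).$$
By Proposition 4,
$$(1-\alpha)^2\Phi\ge\frac{(1-\alpha)^2}{1+3/b}\,C_0\ge(1-5/b)\,C_0\ge(1-\varepsilon)C_0,$$
and the required bound on $\xi(y)$ follows. □

**Proposition 6:** If the instance of TUPLES is dense, then $c$ is $(K',1)$-feasible. Moreover, the routings can be chosen to traverse all edges from tail to head.

*Proof.* Remove at most $K'$ links from $\mathcal G$. Every protected edge keeps at least $K'$ of its paths, and hence its reference capacity. At most $K'=\alpha n|\mathcal Z|$ exposed edges are lost.

Choose an inclusion-wise maximal family of lanes such that:

- no lane contains a lost edge, and no two lanes share an exposed edge;
- every demand has at most $h$ lanes, and they have distinct ports.

Each demand with $h$ lanes sends one unit of flow through each of them. This respects the reference capacities. Let $\mathcal S$ be the set of the remaining demands. We claim that $|\mathcal S|<\alpha N$.

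Call an exposed edge *free* if it is neither lost nor on a chosen lane. The chosen lanes contain at most $Nh\Lambda=(1-3\alpha)n|\mathcal Z|$ exposed edges, so at least $2\alpha n|\mathcal Z|$ are free. Let $Z(v)$ be the set of sites $z$ for which $e(v,z)$ is free, and let $B:=\{v:|Z(v)|\ge\alpha|\mathcal Z|\}$. Counting the free edges gives $|B|\ge\alpha n$.

Suppose that $|\mathcal S|\ge\alpha N$. Let $\mathcal S(u)$ be the set of demands in $\mathcal S$ with no chosen lane at port $u$, and let $A:=\{u:|\mathcal S(u)|\ge\alpha^2N\}$. Every demand has at least $3\alpha n$ unused ports, so $\sum_u|\mathcal S(u)|\ge3\alpha^2nN$. This gives $|A|\ge\alpha^2n$.

By density, there is a tuple $(u,v_1,\dots,v_L)\in A\times B^L$. Extend it periodically, and apply (P2) to its type, the set $\mathcal S(u)$, and the sets $Z(v_1),\dots,Z(v_\Lambda)$. We obtain a demand in $\mathcal S(u)$ that has a lane with port $u$ whose exposed edges are all free. This lane can be added to the family, contrary to maximality. The claim is proved.

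By (P3), every $\mathcal S'\subseteq\mathcal S$ now satisfies $h|\mathcal S'|\le4\alpha h\,|\mathcal W(\mathcal S')|$. By the supply–demand form of Hall's theorem, each demand in $\mathcal S$ can split its whole volume among its reserve sites so that no reserve edge receives more than $4\alpha h$. The connectors of the reserve sites have capacity $h$, which suffices. Thus all demands are routed. □

Finally, multiply $c$ and all demand volumes by $K'/\alpha$. They become polynomially bounded integers, while feasibility and all cost ratios are unchanged. Propositions 1 and 4–6 then prove Theorem 1 for undirected links, with at most $N$ demands.

### 3.7. Consequences

**Corollary:** Fix a link model, a rational $\beta\in(0,1]$, and a constant $\rho\ge1$ with $\rho(1-\beta)<1$. The following problems are strongly $\mathcal{NP}$-hard, even with unit link costs and a number of demands bounded in terms of $\beta$ and $\rho$:

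1. approximating P($K,\beta$), or its modular version, within $\rho$;
2. given $K$ and $c$, distinguishing the case where $\rho c$ is not $(K,\beta)$-feasible from the case where $c$ is $(K,\beta)$-feasible.

*Proof.* Choose $\varepsilon$ so small that
$$\rho(1+\varepsilon)<\frac{1-\varepsilon}{\max\{1-\beta,\varepsilon\}},$$
and apply Theorem 1. In a robust instance, the integer vector $c$ is $(K,\beta)$-feasible, so both the continuous and the modular optimum are at most $\xi(c)$. In a fragile instance, every $(K,\beta)$-feasible vector costs more than $\rho\,\xi(c)$. In particular, $\rho c$ is not feasible. □

Together with (2), item 1 shows that for $\beta<1$ the best constant ratio achievable for P($K,\beta$) in polynomial time is exactly $1/(1-\beta)$, unless $\mathcal P=\mathcal{NP}$. The threshold is the same for link-dependent failure ratios bounded by $\beta$, since (2) remains valid for them.

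Item 2 is tight as well. If $c$ carries the traffic in the nominal state, then $c/(1-\beta)$ is $(K,\beta)$-feasible, and otherwise $c$ is not. With $\rho=1$, item 2 shows that the separation problem DSPS/IN of [1], which belongs to co$\mathcal{NP}$, is strongly co$\mathcal{NP}$-complete for every fixed rational common failure ratio in $(0,1]$.

## 4. Modifications and special cases

### 4.1. Directed links

Orient every link of $\mathcal G$ from the tail towards the head of the edge it replaces. A vector feasible in this directed network is also feasible in the undirected one, so all lower bounds in terms of $\Phi$ remain valid. The routings that give the upper bound on $C_0$ in Proposition 4, and those of Proposition 6, respect the orientation. Hence Propositions 4–6 hold for directed links.

### 4.2. Bi-directed links

Make all links of $\mathcal G$ bi-directed, and add for each demand $d$ a demand of the same volume from $t(d)$ to $o(d)$. We show that any given available capacities suffice in this network if and only if they suffice in the undirected one.

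Given an undirected routing, route each added demand along the reversed paths of the original demand. The load in each direction of a link then equals its undirected load.

Conversely, given a bi-directed routing, route $d$ by the average of its own flow and the reversed flow of its opposite demand. The undirected load of a link is at most half the sum of its two directional loads, so it does not exceed the capacity.

The two networks therefore have the same feasible vectors in every state, and the same nominal cost. This completes the proof of Theorem 1, with $D(\varepsilon)=2N$. □

### 4.3. A single demand

The bound $D(\varepsilon)$ cannot be replaced by $1$ for all $\varepsilon$, unless $\mathcal P=\mathcal{NP}$. To show this we truncate capacities at a threshold, a device familiar from budgeted robust optimization [2] and from flow interdiction [17, 18].

**Proposition 7:** Fix a rational $\beta\in(0,1)$, put $r:=\sqrt{1-\beta}$, and fix $\rho>(1+r)/(2r)$. For a network with one demand, in any of the three link models, a $(K,\beta)$-feasible vector of cost at most $\rho\,C(K,\beta)$ can be found in polynomial time whenever a feasible vector exists.

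*Proof.* We may assume that $K\ge1$ and that the volume is $1$. Since $1-\beta/(1+r)^2=2r/(1+r)$, there is a rational $\theta$ with
$$K\theta\ge(1+r)^{-2}\qquad\text{and}\qquad1-\beta K\theta\ge1/\rho,$$
and the product $K\theta$ can be chosen independently of the instance. Define
$$f(a):=(1-\beta)a+\beta\min\{a,\theta\}.$$
Let $\hat y$ be a cheapest vector such that the capacities $f(\hat y_e)$ admit a unit flow from the origin to the termination of the demand. As $f$ is the minimum of two affine functions, $\hat y$ is found by a compact linear program.

Under $\hat y$, a degraded link retains capacity at least $f(\hat y_e)-\beta\theta$, and any other link at least $f(\hat y_e)$. So in every state with at most $K$ degraded links, every cut separating the demand retains capacity at least $1-\beta K\theta\ge1/\rho$. Hence $\rho\hat y$ is $(K,\beta)$-feasible.

It remains to show that $\xi(\hat y)\le C(K,\beta)$. For this we prove that every $(K,\beta)$-feasible $y$ satisfies $\sum_e f(y_e)\ge1$ on every such cut.

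Let $\mathcal F$ consist of the $K$ links of the cut with the largest capacities, or of all its links if there are fewer than $K$. Put $x:=(1-\beta)\sum_{e\in\mathcal F}y_e$. By feasibility, the other links of the cut have total capacity at least $1-x$. The inequality is therefore immediate if $x\ge1$, or if none of these other links has capacity above $\theta$.

Otherwise $x<1$, $|\mathcal F|=K$, and $\sigma:=\min_{e\in\mathcal F}y_e>\theta$. Put $\eta:=\theta/\sigma<1$. Every link of the cut outside $\mathcal F$ satisfies $\min\{y_e,\theta\}\ge\eta y_e$. Consequently,
$$\sum_e f(y_e)\ge x+\beta K\theta+(1-x)(1-\beta+\beta\eta)=1+\beta\big(K\theta-(1-x)(1-\eta)\big).$$
From $x\ge r^2K\sigma$ we get $x\eta\ge r^2K\theta\ge r^2/(1+r)^2$. Thus
$$(1-x)(1-\eta)\le\big(1-\sqrt{x\eta}\big)^2\le(1+r)^{-2}\le K\theta,$$
which gives the inequality. □

For the failure ratios $0.25$ and $0.5$, Proposition 7 yields the ratios $1.078$ and $1.208$, compared with the general thresholds $4/3$ and $2$.

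## 5. Concluding remarks and future work

We have shown that, for continuous capacities and a fixed failure ratio $\beta<1$, scaling up the nominal network has the best constant worst-case ratio achievable in polynomial time, unless $\mathcal P=\mathcal{NP}$. The same holds for the feasibility test on which the cut generation algorithm of [1] is based.

These are worst-case statements. The constants in Table 1 are very large, and $K$ grows with the network; for fixed $K$, problem (1) is a linear program of polynomial size. The results are thus consistent with the good computational behavior reported in [1] for small networks.

The following questions are not settled here.

- What is the threshold for a given small number of demands? In particular, is the ratio in Proposition 7 optimal?
- Can $1/(1-\beta)$ be beaten in planar or geometric networks, which are closer to FSO deployments?
- What is the threshold for modular capacities, for which we have proved only the lower bound?
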